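\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\begin{document}

\title{The Min-Mean Spiral Is an Optimal Shoreline Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finch and Zhu determined the logarithmic spiral that reaches a straight shore of random direction in the least mean time, namely $7.0321857865\ldots$ times the distance. They had to assume that no other kind of path does better. We prove this assumption. Equivalently, $7.0321857865\ldots$ is the exact randomized competitive ratio of shoreline search.
\end{abstract}

A boat leaves the origin at unit speed and looks for a straight coast, which it can detect only by touching it. Neither the distance $R$ of the coast nor the direction $\omega$ of its normal is known. How should it steer so that its arrival time $T(\omega,R)$ is small compared with $R$?

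One may judge a path by the worst $\omega$ (min-max) or by the average over $\omega$ (min-mean). Baeza-Yates, Culberson \& Rawlins \cite{BCR} proposed a logarithmic spiral for the first criterion. Finch \& Zhu \cite[Theorems 6 and 7]{FZ} computed the best spiral for each, with ratios $13.8111351795\ldots$ and
\[
c_*=7.0321857865\ldots.
\]
Both results compare spirals only with one another. For min-max, Temerev first obtained the lower bound $12.5937\ldots$ \cite{T1} and then proved, with computer assistance, that the spiral is optimal among all paths \cite{T2}. That theorem does not settle min-mean, where the candidate is a different spiral. The best min-mean lower bound we know of is $3.549259\ldots$, Georgiou's optimum \cite{Ge} for the easier problem in which $R$ is known. We raise the bound to $c_*$ (Theorem 4). The paths are arbitrary: they may move inward, reverse their sense of rotation, and look different at different scales.

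We average over $R$ with weight $R^{-2}$, as is customary for randomized search on a line \cite{BN,AG}. Three ideas come from \cite{T2}: unfolding the polar angle, the monotonicity of the time at which each direction is best served, and a storage function that turns the problem into a pointwise inequality. The mean, however, involves a continuum of deadlines where the worst case has one. The new ingredients are a way of accounting for all these deadlines with only two state variables, and an explicit storage function for the resulting problem.

Section 1 concerns spirals, and Section 2 reduces the theorem to an inequality in three real variables. Sections 3--7 prove that inequality. No machine certificate is involved; the numerical steps concern elementary functions of one variable and can be repeated on a calculator. We do not treat uniqueness of the optimal path, or means other than the arithmetic one.

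\section{Min-Mean: Spirals}

A \emph{path} is a $1$-Lipschitz map $\gamma:[0,\infty)\to\mathbb R^2$ with $\gamma(0)=0$. Put
\[
T(\omega,R)=\inf\{t:\gamma(t)\cdot(\cos\omega,\sin\omega)\ge R\},\qquad
\overline T(R)=\frac1{2\pi}\int_0^{2\pi}T(\omega,R)\,d\omega .
\]
We quote the following from \cite{FZ}. For the spiral $r=e^{\theta\tan\alpha}$, let $\beta\in(\alpha,\pi/2)$ solve $\cos\alpha/\cos\beta=e^{(2\pi-\alpha-\beta)\tan\alpha}$. Then $\sup_\omega T/R=\csc\alpha\sec\beta$ and, for every $R$,
\begin{equation}\label{mean}
\frac{\overline T(R)}R=\frac{\csc\alpha}{2\pi}\Bigl(\ln(\sec\alpha+\tan\alpha)+\ln(\sec\beta+\tan\beta)+(\sec\beta-\sec\alpha)\cot\alpha\Bigr).
\end{equation}
This has its minimum $c_*$ at $\tan\alpha=0.3732051316\ldots$. For that $\alpha$, set
\[
z_*=\sin\alpha=0.349648\ldots,\quad c=\csc\alpha\sec\beta\approx16.5475,\quad M=2\pi(c-c_*)\approx59.7865 .
\]
With $(\cdot)_+$ denoting the positive part, define
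\[
w(u)=(c-1/u)_+,\qquad f(u)=\int_0^u\frac{w(y)}y\,dy,\qquad q(u)=\frac{f(u)}u .
\]
Thus $f(u)=c\ln(cu)-c+1/u$ for $u\ge1/c$. Finally, put $u_z=z\sqrt{1-z^2}$ and
\[
\Omega(z)=\int_{-\pi/2}^{\arcsin z}w(z\cos\varphi)\,d\varphi+(1-z^2)\,q(u_z).
\]

\head{Lemma 1.} \textit{We have $M-\Omega(z)\ge132(z-z_*)^2$ on $[.325,z_*]$, and $M-\Omega(z)\ge13.8(1-z_*/z)^2$ on $[z_*,.43]$.}

\head{Lemma 2.} \textit{(a) The function $f'$ increases up to $u=2/c$, where it equals $c^2/4\in(68.45,68.46)$, and then decreases. On $(1/c,.303]$ we have $-f''\le\min\{168,\,273-540u\}$.}

\textit{(b) On $[.1,.43]$, $q$ is concave, with maximum $q(u_1)\approx44.3321$ at $u_1\approx.29742$. On $[.177,.43]$, $-q''$ decreases. On $[.359,1]$, $q'\le-15$ and $q>30$.}

\head{Proof of Lemma 1.} Momentarily let $\alpha$ vary, with $c=\csc\alpha\sec\beta$. The equation for $\beta$ shows that $\Omega(\sin\alpha)/2\pi$ equals $c$ minus \eqref{mean}, and that
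\[
\partial\Omega/\partial c=\alpha+\beta+\cot\alpha\,\ln(\cos\alpha/\cos\beta)=2\pi .
\]
At the minimizing $\alpha$ it follows that $\Omega(z_*)=M$ and $\Omega'(z_*)=0$. Now fix $c$ and write $y=\sqrt{1-z^2}$. Then
\begin{align*}
z^2\Omega'&=\arcosh(cz)+\artanh z+y\,w(u_z)-f(u_z)/y,\\
(z^2\Omega')'&=\frac c{\sqrt{c^2z^2-1}}+\frac1{y^2}+\frac1{z^2}-\frac{cz}y-f'(u_z)\frac{1-2z^2}{y^2}-\frac{zf(u_z)}{y^3}.
\end{align*}
Each of the six terms is monotone. Their endpoint values give $(z^2\Omega')'\le-32.5$ on $[.325,z_*]$ and $(z^2\Omega')'\le-27.6$ on $[z_*,.43]$. Integrate twice.

\head{Proof of Lemma 2.} The function $-f''=c/u^2-2/u^3$ has maximum $c^3/27<168$. It is concave up to $4/c$ and convex beyond. Its tangent at $.218$ and its values at $4/c$ and $.303$ give the linear bound. Next,
\[
q'=\frac{w-f}{u^2},\qquad q''=-\frac{n(u)}{u^3},\qquad n(u)=c-\frac2u+2(w-f),\qquad n'(u)=\frac{6-2cu}{u^2}.
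\]
So $n$ is unimodal, and it is positive at $.1$ and $.43$. On $[.177,.43]$ we have $n'<5<3n/u$. Since $q''$ changes sign only once after $u_1$, from negative to positive, $q'$ is largest on $[.359,1]$ at an endpoint. The remaining claims are evaluations.

\section{Min-Mean: Arbitrary Paths}

Let $\varphi_0=\arccos\frac13$ and $\varphi_1=\arccos\frac16$. We use variables
\[
0<z\le1,\qquad |a|\le\pi/2,\qquad-\varphi_0\le b\le\varphi_1 .
\]
Here $z$ will be distance from the origin divided by time, $a$ the heading, and $b$ will mark which directions can still yield new shorelines. Always write
\[
s=\sin a,\qquad x=\sin b,\qquad C=\cos b,\qquad u=zC,
\]
except that $u=z\cos\varphi$ inside an integral over $\varphi$. Let
\[
\nu=c-10,\qquad w_1(u)=(10-1/u)_+,\qquad \bar w=\max\{w,\nu\}.
\]
Note that $w=w_1+\min\{w,\nu\}$ and $w_1/u\le25$.

Let $q^{[v]}(u)$ equal $q(u)$ for $u\ge v$, and $q(v)+q'(v)(u-v)$ for $u\le v$. Define
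\begin{equation}\label{Lam}
\Lambda=\begin{cases}
q^{[.303]}(u)+150\eta(.355-.75\eta-u),&z\le.325,\\
q^{[.303]}(u),&z\ge.325,\ b\le0,\\
q^{[v]}(u),&z\ge.325,\ b\ge0,
\end{cases}
\end{equation}
where $\eta=.325-\max\{z,.24\}$ and $v=.693-1.2\min\{z,.43\}$. This is Lipschitz in $(z,b)$, and
\[
\Lambda\ge25,\qquad \Lambda\ge q(u).
\]
For the first bound, $q^{[v]}$ increases with $v$ and $u\ge z/6$. So it is enough to check $q^{[.195]}(.054)>25$ for $z\le.415$, and $q^{[.177]}(.0691)>25$ for $z\ge.415$. The second bound follows from Lemma 2(b), since $q<18$ below $.1$.

Put $g=u\Lambda$. Subscripts $z,u$ on $\Lambda$ and $g$ denote partial derivatives with $z,u$ independent. Given a function $p(z)$, define
\begin{gather*}
W=\int_{-\pi/2}^bw\,d\varphi,\qquad \overline W=W+\int_{-\varphi_0}^b(\nu-w)_+\,d\varphi,\qquad
P=p(z)+\int_0^b(g_u\cos\varphi+g_z)\,d\varphi,\\
U=\int_{-\varphi_0}^b\frac{w_1}u\sin(\varphi-a)_+\,d\varphi+\int_{-\pi/2}^{-\varphi_0}f'\sin(\varphi-a)_+\,d\varphi+\int_{\varphi_1}^{\pi/2}f'\sin(a-\varphi)_+\,d\varphi,\\
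\Psi=\overline W+P\,(s-z)+\Lambda C\cos a+U .
\end{gather*}
In $U$, the positive part is taken of the sine.

\head{Lemma 3 (rate inequality).} \textit{There is a bounded, piecewise continuous function $p$ for which $\Psi\le M$ for all $z,a,b$.}

\medskip
This is the union of Lemmas 6--9 below.

\head{Theorem 4.} \textit{There is an absolute constant $A_0$ such that every path satisfies}
\[
\int_1^{R_1}\frac{\overline T(R)}{R}\,\frac{dR}R\ \ge\ c_*\ln R_1-A_0\qquad(R_1>1).
\]
\textit{Hence $\limsup_{R\to\infty}\overline T(R)/R\ge c_*$. If a random path satisfies $\mathrm E\,T(\omega,R)\le c'R+c''$ for all $\omega$ and all $R\ge1$, then $c'\ge c_*$. The min-mean spiral attains $c_*$ in the first sense, and its uniformly random rotation attains $c_*$ in the second.}

\head{Proof of Theorem 4.} Since $T/R\ge c-(c-T/R)_+$, it suffices to show that
\begin{equation}\label{goal}
G:=\int_0^{2\pi}\!\!\int_1^{R_1}\Bigl(c-\frac{T(\omega,R)}R\Bigr)_+\frac{dR}R\,d\omega\le M\ln(cR_1)+O(1),
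\end{equation}
with an absolute error term. The statement on random paths then follows by taking expectations, and attainment follows from \eqref{mean}.

We can write $G$ as the integral of $R^{-2}$ over the triples $(\omega,R,t)$ for which $t\le cR$ and $R$ is at most the support function of $\gamma[0,t]$ in direction $\omega$. So $G$ is continuous under uniform convergence of paths. Speeding up a path cannot decrease $G$. We may therefore assume that $\gamma$ is polygonal, has unit speed, and never returns to the origin.

\emph{Unfolding} (as in \cite[Section 4]{T2}). Let $(r,\theta)$ be continuous polar coordinates and let $\Theta(t)$ be the total variation of $\theta$ up to time $t$. For $\omega\in\mathbb R$, put $X_\omega=r\cos(\Theta-\omega)$ if $|\Theta-\omega|<\pi/2$, and $X_\omega=0$ otherwise.

The directions found at distance $R$ by a given time are the image on the circle of the intervals $[\theta\pm\arccos(R/r)]$, taken over earlier times with $r\ge R$. Center these intervals at $\Theta$ instead, and consider one component of the new union. Distances between centers have not decreased, so the corresponding old intervals have a union of diameter at most the length of that component. Thus the new union has at least the measure of the old one. Consequently $G$ can only increase if $\omega$ ranges over $\mathbb R$ and $T$ is replaced by the first time that $X_\omega\ge R$.

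Put $z=r/t$, $\dot r=\sin a$, $r\dot\Theta=\cos a$ and $\varphi=\Theta-\omega$. Then $X_\omega/t=z\cos\varphi=u$ and $\dot X_\omega=\sin(a-\varphi)$. Call $t$ a \emph{record} for $\omega$ if $X_\omega(t)$ exceeds all earlier values. Substituting $R=X_\omega(t)$ gives
\begin{equation}\label{rec}
G\le\int_{\mathbb R}\int_1^{cR_1}\mathbf 1_{\rm record}\,\frac{w(u)}u\,(\dot X_\omega)_+\,\frac{dt}t\,d\omega .
\end{equation}

\emph{The angle $b$} (compare \cite[Lemma 5.1]{T2}). Let $I_\omega$ be the interval of times in $[1,cR_1]$ with $-\varphi_0\le\varphi\le\varphi_1$. When it is nonempty, let $t_\omega$ be the last maximizer of $X_\omega$ on it. Then $t_\omega$ is nondecreasing in $\omega$. Indeed, suppose that $\omega<\omega'$ and $t_{\omega'}<t_\omega$. Both times lie in both intervals, and concavity of $\ln\cos$ gives
\[
X_{\omega'}(t_\omega)/X_{\omega'}(t_{\omega'})\ge X_\omega(t_\omega)/X_\omega(t_{\omega'})\ge1,
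\]
contrary to the choice of $t_{\omega'}$.

Call $\omega$ \emph{active} at time $t$ if $t\in I_\omega$ and $t<t_\omega$. Up to endpoints, the active directions are those with $-\varphi_0\le\varphi\le b(t)$, where $\Theta-b$ is the median of $\Theta-\varphi_1$, $\Theta+\varphi_0$ and $\inf\{\omega:t_\omega>t\}$. In particular,
\begin{equation}\label{mono}
\Theta(t)-b(t)\ \text{ is nondecreasing.}
\end{equation}

\emph{Splitting the deadlines.} Outside $I_\omega$ we simply drop the indicator in \eqref{rec}. Inside $I_\omega$ there are no records after $t_\omega$. There we write
\[
w(u)=w_1(u)+\int_{10}^c\mathbf 1_{u>1/\lambda}\,d\lambda .
\]
For the part $w_1$ we replace ``record'' by ``active''. For each $\lambda\in(10,c)$, put $\widehat X=\max\{X_\omega,t/\lambda\}$. The total increase of $\ln X_\omega$ at records in $I_\omega$ with $u>1/\lambda$ is at most
\[
\ln\widehat X(t_\omega)-\ln\widehat X(\min I_\omega)=\int_{\rm active}\Bigl(\frac{\dot X_\omega}u\,\mathbf 1_{u>1/\lambda}+\mathbf 1_{u\le1/\lambda}\Bigr)\frac{dt}t .
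\]
This is because the left side is nonnegative, and those record values are distinct and lie between the two values of $\widehat X$. Note that $\dot X_\omega$ now appears with its sign.

After integration over $\lambda$, an active direction is charged
\[
f'(u)\sin(a-\varphi)+\frac{w_1}u\sin(\varphi-a)_++(\nu-w)_+ .
\]
Also $\int_{-\pi/2}^bf'\sin(a-\varphi)\,d\varphi=sW/z+q(u)C\cos a$. Hence
\[
G\le\int_1^{cR_1}\Psi_0\,\frac{dt}t,\qquad \Psi_0=\overline W+\frac Wz(s-z)+q(u)C\cos a+U .
\]

\emph{Storage.} Let $A(z)$ be the value of $W$ at $b=0$, and put
\[
\mathcal S(z,b)=\int_0^z\Bigl(p(y)-\frac{A(y)}y\Bigr)dy+\int_0^b(g-f)\,d\varphi .
\]
This function is bounded and Lipschitz. It is nondecreasing in $b$ because $\Lambda\ge q$. By \eqref{mono}, $\mathcal S(z(t),b(t))$ is a Lipschitz function of $t$ plus a nonincreasing one. Since $t\dot z=s-z$ and $t\dot\Theta=\cos a/z$, almost everywhere
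\[
t\frac{d\mathcal S}{dt}\le\Bigl(P-\frac Wz\Bigr)(s-z)+(\Lambda-q)C\cos a=\Psi-\Psi_0\le M-\Psi_0 .
\]
Integration gives \eqref{goal} with error at most $2\sup|\mathcal S|$.

\section{Rate Inequality: Tools}

From now on $z$ is fixed, and $\Psi(a,b)$ denotes $\Psi$ as a function of the two angles. Put $\Pi=P-x\Lambda$ and $E=\Psi(b,b)$, regarded as functions of $x$. Choosing $p(z)=\Pi(0)$ is the same as choosing $\Pi$ at any one point. Define also
\begin{gather*}
h(u)=f'(\max\{u,2/c\}),\qquad J(b)=\int_0^b(\nu-68.45u)_+\,d\varphi\quad(b\ge0),\\
U_1(z)=\frac1{.986z^2}\int_0^{z/6}w(y)\,dy,\qquad Y(\Lambda_0)=\frac{q(z/3)^2}{16}\Bigl(\frac1{\Lambda_0}-\frac1{68.5}\Bigr).
\end{gather*}
We have $\bar w\le uh(u)+(\nu-68.45u)_+$. Moreover $J(b)=0$ when $u\ge.0957$, and $U_1=0$ when $z\le.36$. Changing variables from $\varphi$ to $u$ gives
\begin{equation}\label{J}
J\le\frac{(\nu-68.45z/6)^2}{136.9\sqrt{z^2-.0957^2}}\qquad(.24\le z\le.43).
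\end{equation}

\head{Lemma 5.} \textit{(a) The following identities hold:}
\begin{gather}
\Psi=E+\Pi(s-x)-\Lambda(1-\cos(b-a))+U,\qquad E=\overline W+\Lambda(1-zx)+\Pi(x-z),\label{psi}\\
\frac{d\Pi}{db}=z(\Lambda_u+C\Lambda_z),\qquad E'=\Pi+z\bigl(\bar w/u-g_u+(x-z)\Lambda_z\bigr),\label{der}\\
\frac{\partial\Psi}{\partial b}=g_u\sin(a-b)+\frac{w_1}u\sin(b-a)_++u\bigl(\bar w/u-g_u+(s-z)\Lambda_z\bigr).\label{db}
\end{gather}

\textit{(b) If $a\ge b$, then $U\le U_1$. If $-\varphi_0\le a<b$, then $U\le25(1-\cos(b-a))$. If $a<-\varphi_0$, this holds with $Y(25)$ added. If $a<-\varphi_0$ and $b\le0$, then also}
\begin{equation}\label{tail}
U-\Lambda(1-\cos(b-a))\le Y(\Lambda)-(\Lambda-25)(1-\cos(b+\varphi_0)).
\end{equation}

\textit{(c) For $\Lambda_0>0$ we have $\Pi\cdot(s-x)-\Lambda_0(1-\cos(b-a))\le\Pi^2/2\Lambda_0$. If $V=-C\Pi$ and $N=\Lambda-25+x\Pi>0$, then}
\begin{equation}\label{loss}
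\Pi\cdot(s-x)-(\Lambda-25)(1-\cos(b-a))=V\sin(b-a)-N(1-\cos(b-a))\le\frac{V^2}{2N}.
\end{equation}

\head{Proof of Lemma 5.} Part (a) is substitution and differentiation; in \eqref{psi}, $\Pi$ multiplies $s-x$ and $x-z$. Part (c) follows from $1-\cos(b-a)\ge(s-x)^2/2$ and $s=x\cos(b-a)-C\sin(b-a)$.

For $a\ge b$, only the third integral in $U$ survives, and there $\sin(a-\varphi)\le\cos\varphi$. For $a<b$, use $w_1/u\le25$ and $1-\cos(b-a)=\int_a^b\sin(\varphi-a)\,d\varphi$. On $[-\pi/2,-\varphi_0]$ we have $f'<68.5$ and $\int f'\,d\varphi\le q(z/3)/\sqrt8$. Call this last number $68.5e$. Concentrating $f'$ on an interval of length $e$ next to $-\varphi_0$ and maximizing over $a$ gives
\[
\int_a^{-\varphi_0}(f'-\Lambda_0)\sin(\varphi-a)\,d\varphi\le\sqrt{\Lambda_0^2+137(68.5-\Lambda_0)(1-\cos e)}-\Lambda_0\le Y(\Lambda_0).
\]
For \eqref{tail}, note in addition that $\sin(\varphi-a)\ge\sin(\varphi+\varphi_0)$ on $[-\varphi_0,0]$.

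\section{Rate Inequality: Inner Range}

\noindent\textbf{Lemma 6.} \textit{Lemma 3 holds for $z\le.24$.}

\head{Proof of Lemma 6.} Here $\Lambda=K-\mu u$ with $K\approx48.6463$ and $\mu\approx14.7514$, and $\Pi=p-\mu zb$.

For $z\le.121$ take $p=Kz-9$. Then $Y=0$ and
\[
E=\overline W+K-9x+9z-Kz^2-\mu z(C+bx)+\mu z^2(Cx+b).
\]
We have $C+bx\ge1$, $Cx+b\le\pi/2$ and $\nu b-9x\le1.23$. So
\[
E\le57.94+2\int_0^{\pi/2}(w-\nu)_+\,d\varphi-5.75z-25z^2,\qquad
\Psi-E\le\frac{(9-27.9z)^2}{2(23.64-14.76z)},
\]
the latter by Lemma 5(b,c). For $z\le.1$ the integral vanishes and $\Psi\le57.94+1.72$. For $.1\le z\le.121$ we get $\Psi\le57.94+1.44-.82+.89$. Both bounds are below $M$.

For $.121\le z\le.24$ take $p=Kz-w(z)-2\mu z^2$. Then $-3.3\le p\le-2.4$, and
\[
E'/z=\bar w/u-f'(z)-2\mu(z-u)-\mu b .
\]

Suppose $b\le0$. The function $\bar w/u$ decreases in $u$ except on $[.1,2/c]$, where it rises by less than $3$, with slope below $346$. Hence $\bar w/u-f'(z)$ is nonnegative if $z\ge.16$, and is at least $-\min\{27.7b^2,3\}\ge-9.2|b|$ otherwise. Also $2\mu(z-u)\le4.4|b|$. So $E'\ge0$ and $E\le E(0)$. As $|\Pi|\le3.3$, $\Lambda>45$ and $Y(25)<.09$, we get $\Psi\le E(0)+.37$.

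Suppose $b\ge0$. Lemma 2(a) gives
\[
E'/z\le\min\{33.24(1-C),\,13.92\}-14.75b+(\nu/u-68.45)_+ .
\]
The first two terms have a nonpositive sum, and its integral against $\cos b\,db$ over $[0,.9]$ is below $-1.8$. Thus $E\le E(0)+J$, and $E\le E(0)+J-1.8z$ when $b\ge.9$. For $z\ge.16$ we have $J=0$ when $b\le.9$.

The concave function $-p+.55\mu z$ is at most $4.66$, so $0\le-\Pi\le4.66+\mu z(b-.55)$, with $1.78\le\mu z\le3.55$. It follows that $V\le4.06$ and
\[
N=K-25-\mu z(C+bx)+px\ge15.4 .
\]
By \eqref{loss}, $\Psi\le E+.54$. This includes $a<-\varphi_0$, since the middle expression in \eqref{loss} is then at most $V-\frac23N<-Y(25)$.

Finally, $E(0)=\overline W+K-\mu z-pz$ increases with $z$, because $\partial\overline W/\partial z\ge\arcosh(10z)/z^2\ge5/z$ at $b=0$. On the other hand $J(\varphi_1)$ decreases. Endpoint values give the following upper bounds, all of which show that $\Psi<M$.
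\[
\begin{array}{c|cccc}
z&[.121,.16]&[.16,.20]&[.20,.22]&[.22,.24]\\\hline
E(0)&57.29&58.30&58.68&59.01\\
J(\varphi_1)&1.78&1.09&.70&.57\\
\Psi&59.61&59.65&59.56&59.73
\end{array}
\]

\section{Rate Inequality: Intermediate Range}

\noindent\textbf{Lemma 7.} \textit{Lemma 3 holds for $.24\le z\le.325$.}

\head{Proof of Lemma 7.} Now $\eta=.325-z\in[0,.085]$. Put $\mu=2+150\eta$ and $\xi=.355-1.5\eta-u$. Then $\Lambda_z=-150\xi$, $\Lambda_u\le-\mu$ and $\Lambda\ge44.2$. Choose $p$ so that $E'(z)=0$. That is, $\Pi=-\tau$ at $x=z$, where $\tau=z(f'-g_u)|_{u=u_z}\ge0$.

\emph{The value $E(z)$.} At $x=z$, let $W=W^\circ(z)$. Then $W^\circ(.325)\le20.056$ and $W^{\circ\prime}(.325)\ge39.65$. With $y=\sqrt{1-z^2}$, termwise bounds give
\[
z^2W^{\circ\prime\prime}=-\frac{2(\arcosh cz+\artanh z)}z+\frac c{\sqrt{c^2z^2-1}}+\frac1{y^2}+\frac{cz^3}{y^3}+\frac{1-3z^2}{y^4}\le-9.4 .
\]
Hence $W^\circ\le20.056-39.65\eta-44\eta^2-91\eta^3$. Also $\overline W-W\le32(.3-z)_+^2\le16\eta^2$. We bound $q^{[.303]}$ by its tangent at $.303$ and use $u_z\ge.30735-.835\eta-.54\eta^2$. This gives
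\[
(1-z^2)\Lambda\le39.637+36.7\eta-26\eta^2+76\eta^3 .
\]
Adding the three estimates,
\begin{equation}\label{room}
M-E(z)\ge.093+2.9\eta+54\eta^2 .
\end{equation}

\emph{The size of $\Pi$.} On $[.2329,.303]$, $f'$ is convex and its chord has slope above $-127$. Since $.30735-.875\eta\le u_z\le.30736-.834\eta$,
\[
\tau\le(.325-\eta)\bigl((107.7\eta-.52)_++39\eta-137\eta^2\bigr)\le37\eta .
\]
Next, $-d\Pi/db=z|\Lambda_u|+150u\xi\le5.6$. For $u\le.303$ this follows from $u\xi\le(.355-1.5\eta)^2/4$. For $u>.303$ the expression is at most $z|q'(z)|+150u(.355-u)<5.2$. In the other direction, $\xi\ge\xi_0:=.03-\eta/2$ gives
\[
-d\Pi/dx\ge z(\mu+150\xi_0)\ge2.1 .
\]
As $\arcsin z\ge.331-1.06\eta$, we obtain
\begin{equation}\label{Pi}
0\le-\Pi\le43\eta+5.6(b-.331)\qquad(x\ge z).
\end{equation}
For $x\ge z$, the derivative of $N$ in $x$ is $\Pi+xz\Lambda_z\le0$. Indeed $\Lambda_z\le0$ there if $\eta\le.07$, and $z\Lambda_z<.4<\tau$ otherwise. Using \eqref{Pi} at $x=.8$ and at $b=\varphi_1$, we find that $N\ge15$ on $[z,.8]$, and $N\ge13.5$ for all $x\ge z$.

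\emph{Concavity.} For $x\ge0$, define $E^\circ$ by $E^\circ(0)=E(0)$ and formula \eqref{der} with $h(u)$ in place of $\bar w/u$. Then $E=E^\circ$ on $[0,z]$, $E\le E^\circ+J$ beyond, and $E^{\circ\prime\prime}=z\Gamma/C$, where
\[
\Gamma=\Lambda_u-300C\xi+zx\bigl(-h'+g_{uu}-150(x-z)\bigr).
\]
We claim that $\Gamma\le-4$. This is clear if $u\le2/c$, since then $h'=0$ and $x>.86$. Otherwise, with $F=\min\{168,273-540u\}$,
\[
\Gamma\le-\mu-300C\xi+zx\bigl(F-2\mu-150(x-z)\bigr).
\]
At fixed $x$, the right side has $z$-derivative
\[
150(1-C)(1-2C)+x(F+uF'-101.5-150x+900z)\ge-40x+50x\ge0 .
\]
So we may take $z=.325$ and $C\ge.37$. For $x\le.8$ the claim follows from
\[
99.5+103.269x-146.25x^2\le C(106.5+57.0375x).
\]
This reduces to a cubic inequality on $[0,.6]$ by $C\ge1-\frac59x^2$, and to a quadratic one on $[.6,.8]$ by $C\ge1.4-x$. For $.37\le C\le.6$, take $F=168$ and use $x\le1-C^2/2$ to get $\Gamma\le18.4-106.5C+111.7C^2<-5$. Thus
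\begin{equation}\label{conc}
E(x)\le E(z)-\Phi+J,\qquad \Phi=4z\int_{\arcsin z}^b(x-\sin\varphi)\,d\varphi\qquad(x\ge0).
\end{equation}

\emph{The case $x\ge z$.} If $a\ge b$, then $\Psi\le E$. If $a<b$, then $\Psi\le E+V^2/2N$. (When $a<-\varphi_0$, use $V-\frac23N<-4$ and $Y(25)<.75$.) From \eqref{J}, \eqref{Pi} and \eqref{conc} we have these bounds.
\[
\begin{array}{l|cccc}
&V\le&N\ge&\Phi\ge&J\le\\\hline
z\le x\le.65&1.61+32.7\eta&15&0&0\\
.65\le x\le.8&2.01+32.7\eta&15&.076&0\\
x\ge.8,\ u\ge.0957&2.03+25.8\eta&13.5&.16&0\\
u\le.0957&1.56+21.5\eta&13.5&.258&.19+3.5\eta
\end{array}
\]
For the column $\Phi$, note that $\Phi$ increases with $x$ and is concave in $z$ at $x=.65,\,.8,\,.917$. So it need only be evaluated at $z=.24$ and $.325$. In the last row, $V\le.0957(5.27+37.7\eta)/z$. This bound and \eqref{J} are convex in $\eta$, and have been bounded by their chords. In every row, $V^2/2N-\Phi+J$ is bounded by a quadratic in $\eta$ that lies below the right side of \eqref{room}.

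\emph{The case $x\le z$.} On $[0,z]$, concavity gives $E(z)-E(x)\ge.48(z-x)^2$ and $E'(0)\ge.96z$. For $x<0$, \eqref{der} expresses $E'(x)-E'(0)$ as a sum of three terms. The first is the increment of $\Pi$, which is at least $z|x|(\mu+150\xi_0)$. The second is the increment of $z(\bar w/u-(uq^{[.303]})')$, which is nonnegative. The third is
\[
150z\bigl((|x|+z)\xi-z\xi_0-2\eta(z-u)\bigr)\ge150z|x|\xi_0 .
\]
Their sum is at least $11z|x|\ge2.1|x|$. Therefore
\[
E(z)-E(x)\ge.48z^2+.96z|x|+1.05x^2\qquad(x\le0).
\]

If $a\ge b$, then $\Psi-E\le\Pi_+^2/88.4\le.355(\arcsin z-b)^2$. We have $\arcsin z-b\le1.06(z-x)$ for $x\ge0$, and $\arcsin z-b\le1.02z+1.31|x|$ for $x\le0$. Hence $\Psi\le E(z)$.

If $-\varphi_0\le a<b$, then $\Pi\ge-\tau$ gives $\Psi\le E(z)+\tau^2/38$. If $a<-\varphi_0$ and $b\ge0$, then again $V-\frac23N<-Y(25)$. If $a<-\varphi_0$ and $b\le0$, then $\Pi\ge-\tau+2.1|x|$ gives
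\[
\Psi\le E(z)-1.05s^2+\tau(x-s)-8.55(x-s)^2+.75\le E(z)+\tau^2/34,
\]
since $s^2\ge\frac89$. As $\tau^2/34\le41\eta^2$, \eqref{room} finishes the proof.

\section{Rate Inequality: Near the Spiral}

\noindent\textbf{Lemma 8.} \textit{Lemma 3 holds for $.325\le z\le.43$.}

\head{Proof of Lemma 8.} Here $v=.693-1.2z$. Define
\begin{gather*}
m=q'(v),\qquad \rho=-1.2q''(v),\qquad \sigma=q(u_1)-q(v),\qquad k=\frac{z|q'(u_z)|}{\sqrt{1-z^2}},\\
X=\sqrt{1-v^2/z^2}=\sin b_X,\qquad x_c=\sqrt{1-u_1^2/z^2}.
\end{gather*}
Both $X$ and $x_c$ exceed $z$. The quantities $m,\rho,k,X$ and $x_c-z$ increase with $z$, and so does $\sigma$ for $z\ge.33$. Table 1 lists their values.

\begin{table}[ht]
\[
\begin{array}{c|rrrrrr}
z&m&\rho&\sigma&k&X&x_c\\\hline
.325&-2.001&413.2&&1.187&.36167&.40314\\
.330&.157&450.8&.0000&1.664&.43589&.43325\\
.335&2.512&491.8&.0079&2.126&.49541&.46019\\
.340&5.082&536.8&.0306&2.575&.54531&.48455\\
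.345&7.887&586.1&.0694&3.011&.58822&.50676\\
.350&10.951&640.1&.1258&3.435&.62578&.52715\\
.355&14.298&699.5&.2014&3.847&.65903&.54597\\
.360&17.956&764.8&.2980&4.248&.68875&.56343\\
.370&26.334&915.7&.5622&5.019&.73967&.59485\\
.385&42.14&1206&1.172&6.105&.80000&.63499\\
.400&63.02&1599&2.110&7.117&.84643&.66868\\
.415&90.82&2136&3.482&8.066&.88273&.69741\\
.430&128.10&&5.436&&.91135&.72221
\end{array}
\]
\caption{Rounded values at the grid points. Blank entries are not used.}
\end{table}

Let $[z_l,z_r]$ be the grid interval containing $z$. Subscripts $l,r$ denote values at its ends. Let $\Delta$ be the lower bound for $M-\Omega$ that Lemma 1 gives on this interval. We choose $p$ so that $\Pi=-\tau$ at $x=z$, with $\tau$ taken from Table 2. Writing $k_0=k_l\sqrt{1-z_l^2}$, the values satisfy
\begin{equation}\label{tilt}
\tau^2\le2k_0\Delta,\qquad \tau\le z_lk_0 .
\end{equation}

\emph{The function $E$ up to $X$.} We have $E(z)=\Omega(z)$. On $[0,X]$, $E'=\Pi$ and $E''=zq'(u)/C$. On $[0,z]$ this gives $E''\le-k_0$, so \eqref{tilt} implies that $E\le M$ there and that $p\ge0$. For $x\le0$, \eqref{der} gives $E'\ge\Pi\ge0$. Hence $E\le M$ for all $x\le z$.

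Let $\ell(s)=E(X)-M+E'(X)(s-X)$. For $s\ge X$ we claim that $\ell\le\bar\ell$, where
\[
\bar\ell(s)=-\Delta-\tau(s-z_r)-\frac{k_l(x_{c,l}-z_l)}2\Bigl(s-\frac{2z_r+x_{c,r}}3\Bigr)+\sigma_r\Bigl(\frac s{3x_{c,l}}+\frac{2s}{3X_l}-1\Bigr),
\]
with the last two terms omitted on the first interval. Indeed,
\[
\ell(s)=\Omega-M-\tau(s-z)+\int_z^X(s-x)E''\,dx,\qquad E''\,dx=-dq/x .
\]
On the first interval $q(v)\ge q(u_z)$, so $E'\le-\tau$ on $[z,X]$ and the integral is nonpositive. On the other intervals $X\ge x_c$. Lemma 2(b) shows that $-q'$ is concave in $x$ on $[z,x_c]$, so there $-E''\ge k(x_c-x)/(x_c-z)$. This gives the third term. On $[v,u_1]$, the measure $q'\,du$ has mass $\sigma$. Its mean is at most $(u_1+2v)/3$ because $q'$ is convex. Since $1/x$ is convex and increasing in $u$, this gives the fourth term.

Table 2 shows that $\bar\ell<0$ on $[X_l,1]$. On $[z,X]$, $E$ is first concave and nonincreasing, and then convex. Therefore
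\begin{equation}\label{EM}
E(x)\le M\qquad(x\le X).
\end{equation}

\emph{Estimates beyond $X$.} For $b\ge0$ put $\xi=(v-u)_+$ and $I(b)=\int_0^bu\xi\,d\varphi$. When $b\ge b_X$,
\[
\Lambda_u=m,\qquad \Lambda_z=-\rho\xi,\qquad g_u=f'(v)-2m\xi .
\]
We need three estimates. First,
\begin{equation}\label{stiff}
g_u-w_1/u\ge15\qquad(b\ge0).
\end{equation}
For $u\ge v$ the left side is $\nu/u$. For $.1\le u\le v$ we have $g_u\ge\min\{f'(v),q(.2)\}>41$, since $g_u$ is linear in $u$ and its value at $u=.1$ is least when $v=.2$. For $u<.1$ we have $w_1=0$ and $g_u\ge25$.

Second, for $b\ge0$ and with $B=229-270v+2m$,
\begin{equation}\label{B}
\bar w-ug_u\le Bu\xi+(\nu-68.45u)_+ .
\end{equation}
This follows from $h(u)-f'(v)\le(229-270v)\xi$. For $u\ge.163$, integrate the linear bound in Lemma 2(a). Below $.163$, $-h'$ exceeds $229-270v$ only within $(.15,.163)$, and the excess has integral less than $.18$. This is covered by what the linear bound wastes on $[.163,.177]$, where it exceeds $168$ by an integral of more than $.18$.

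Third,
\begin{equation}\label{I}
\rho I\le\min\{11.8(1-u/v),\,7.9\}\quad(b\ge b_X),\qquad \rho I\ge2.5\quad\text{if }J(b)>0 .
\end{equation}
To see this, substitute $y=z\cos\varphi/v$ to get
\[
\rho I=\frac{1.2\,n(v)}z\int_{u/v}^1\frac{y(1-y)}{\sin\varphi}\,dy,\qquad \sqrt{1-y^2}\le\sin\varphi\le1 .
\]
The function $n(v)$ is concave in $z$. Its endpoint values and its tangents at $z=.39,\,.40$ give $29\le n(v)/z\le32.5$. The function $y(1-y)/\sqrt{1-y^2}$ is at most $.301$, and its integral over $[\frac16,1]$ is below $.2022$. If $J>0$, then $u/v<.541$ and the integral in the display exceeds $.073$.

\emph{The constants in Table 2.} Put
\[
B^*=229-270v_r+2m_r+\frac{m_r}{z_lX_l}.
\]
Let $s_1$ be $z_r+B^*/\rho_l$ rounded up, and let $L=(s_1-X_l)_+$. With $y_l=v_l/z_l$, set
\begin{gather*}
D=\frac{\rho_lz_r^2(s_1+X_l)L^2}8,\qquad Z=\frac{.3DL}{\sqrt{1-s_1^2}},\\
\varepsilon_1=\frac1{50}\Bigl(\frac{m_rv_r^2}{4z_l}\Bigr)^2\Bigl(\frac{\arcsin y_l}{y_l}\Bigr)^4+U_1(z_r),\qquad
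\varepsilon=\max\Bigl\{\varepsilon_1,\frac{D^2}{14}\Bigr\}.
\end{gather*}

\begin{table}[ht]
\[
\begin{array}{c|cc|cccc|cc}
[z_l,z_r]&\Delta&\tau&s_1&D\le&Z\le&\varepsilon\le&-\bar\ell(X_l)\ge&-\bar\ell(1)\ge\\\hline
.325,\ .330&.0509&.33&.695&.661&.092&.032&.061&.271\\
.330,\ .335&.0283&.29&.719&.586&.072&.025&.062&.264\\
.335,\ .340&.0122&.21&.733&.493&.052&.018&.058&.199\\
.340,\ .345&.0028&.11&.740&.390&.034&.011&.049&.123\\
.345,\ .350&0&0&.745&.295&.021&.013&.036&.044\\
.350,\ .355&0&0&.747&.204&.012&.019&.050&.036\\
.355,\ .360&.0031&.14&.748&.127&.006&.025&.109&.117\\
.360,\ .370&.0114&.29&.790&.199&.010&.043&.167&.119\\
.370,\ .385&.0417&.61&.828&.208&.010&.080&.31&.17\\
.385,\ .400&.116&1.1&.817&.012&.001&.124&.60&.40\\
.400,\ .415&.218&1.6&.807&0&0&.173&.92&.62\\
.415,\ .430&.342&1.6&.799&0&0&.223&.98&.52
\end{array}
\]
\caption{Bounds on each grid interval.}
\end{table}

In every row, the two tables give
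\begin{equation}\label{side}
\begin{gathered}
\frac{229-270v_r+2m_r}{\rho_l}+z_r\le.7,\qquad \rho_lLz_r(z_r-.63v_r)\le7.5,\\
\sqrt{1-(.0957/z_r)^2}\ge s_1+.14 ,
\end{gathered}
\end{equation}
and
\begin{equation}\label{test}
\bar\ell(s)+Z\min\Bigl\{1,\frac{s-X_l}{.6L}\Bigr\}+\varepsilon\le0\qquad(X_l\le s\le1).
\end{equation}
The middle term is read as zero if $L=0$. Since \eqref{test} is piecewise linear, it need only be checked at $X_l$, $X_l+.6L$ and $1$. Note also that $J\le.19$ by \eqref{J}. There are four cases.

\emph{Case 1: $a<b\le0$.} Here $\Pi\ge0$, so $\Psi\le E\le M$ if $a\ge-\varphi_0$. If $a<-\varphi_0$, use \eqref{tail}. We have $\Lambda\ge42.4$, so $Y(\Lambda)\le.61$, and $Y(\Lambda)\le.39$ for $z\le.36$. When $x\ge-.8$, the subtracted term in \eqref{tail} exceeds $.79$, which suffices.

When $x\le-.8$, we show instead that $E(0)-E(x)\ge Y(\Lambda)$. If $z\ge.36$, then $\Pi\ge3.4\min\{|x|,.4\}$, so $E(0)-E(-.8)>.8$. If $z\le.36$, then $-f''\ge108$ on $[.195,.303]$ gives
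\[
E'\ge.65|x|+33.8(.303-.36C)_+\qquad(-.8\le x\le0),
\]
so $E(0)-E(-.8)>.54$.

\emph{Case 2: $a<0<b$.} By \eqref{db}, \eqref{stiff}, \eqref{B} and \eqref{side},
\[
\Psi(a,b)-\Psi(a,0)\le(.7+|s|)\rho I+J-15\bigl((1-C)\cos a+x|s|\bigr).
\]
By \eqref{I}, $\rho I\le\min\{11.8(1-C),7.9\}$, and $J=0$ for $C\ge\frac13$. Treating $C\ge\frac13$ and $C\le\frac13$ separately gives
\[
.7\rho I+J\le15(1-C),\qquad 1.7\rho I+J\le15x .
\]
Since $\cos a+|s|\ge1$, we get $\Psi(a,b)\le\Psi(a,0)$, and Case 1 applies.

\emph{Case 3: $a,b\ge b_X$.} Put
\[
H(a,b)=\bigl(B^*-\rho(s-z)\bigr)I(b)+J(b)-15\bigl(1-\cos((b-a)_+)\bigr).
\]
We claim that
\begin{equation}\label{main}
\Psi-M\le\ell(s)+H(a,b)+\varepsilon_1\mathbf 1_{a>b}.
\end{equation}
By \eqref{der},
\[
E+\Pi\cdot(s-x)=M+\ell(s)+\int_{b_X}^b\bigl(\bar w-ug_u-\rho(s-z)u\xi+zm(s-\sin\varphi)\bigr)d\varphi .
\]
Suppose $a\ge b$. If $m\le0$, the term in $m$ may be dropped. Otherwise split $s-\sin\varphi$ into $x-\sin\varphi$ and $s-x$. The first part contributes at most $mI/(zX)$, because $I=z^2\int_{b_X}^b(x-\sin\varphi)\sin\varphi\,d\varphi$. The second part, together with $-\Lambda(1-\cos(b-a))$ from \eqref{psi}, contributes at most $(zm(b-b_X)C)^2/50$. Here $(b-b_X)C\le\frac14\arcsin^2(v/z)$. With \eqref{B} and $U\le U_1$, this proves \eqref{main} for $a\ge b$; the last two errors vanish when $a=b$. For $a<b$, start from $b=a$ and integrate \eqref{db}, using \eqref{stiff} and \eqref{B}.

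If $J(b)>0$, then $C<.295$, and \eqref{side} gives $B^*\le\rho(x-z-.14)$. Maximizing over $a$ as in \eqref{loss} and using \eqref{I},
\[
H\le-.14\rho I+\frac{(C\rho I)^2}{2(15-\rho I)}+.19\le-.09\rho I+.19<0 .
\]
If $J(b)=0$ and $s\ge s_1$, then clearly $H\le0$.

There remains $J(b)=0$ and $s<s_1$. Let $j$ be the value of $u\xi$ at $\varphi=a$. Then $j\le z^2(s^2-X^2)/2$, so
\[
\bigl(B^*-\rho(s-z)\bigr)_+\,j\le\rho_l(s_1-s)j\le4D(s_1-s)(s-X_l)/L^2\le D .
\]
Convexity of $\xi$ in $x$ gives $I(a)\le j(s-X)/(2\cos a)$. Hence $(B^*-\rho(s-z))_+I(a)$ is at most the middle term of \eqref{test}. This bounds $H$ when $b\le a$.

For $\varphi>a$ and $\psi=(\varphi+a)/2$, direct calculation gives
\[
\frac{u\xi-j}{\sin(\varphi-a)}\le z(z\sin2\psi-v\sin\psi)\le z(z-.63v).
\]
The last step uses $\sin2\psi-\sin\psi\le.37$. So by \eqref{side}, the range $a\le\varphi\le b$ adds to $H$ at most
\[
D(b-a)-7.5(1-\cos(b-a))\le D^2/14 .
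\]
In every event, \eqref{main} and \eqref{test} give $\Psi\le M$. The same argument with $j=0$ shows that $H(b_X,b)\le0$.

\emph{Case 4: the remaining pairs.} If $b\le\min\{a,b_X\}$, then \eqref{db} is nonnegative. Increase $b$ to $\min\{a,b_X\}$ and apply \eqref{EM} or Case 3. If $0\le a<b\le b_X$, then \eqref{db} gives $\Psi\le E(s)\le M$.

Finally, if $0\le a<b_X<b$, then \eqref{db} gives $\Psi\le E(s)+H(a,b)$. Here
\[
\frac{\partial H/\partial a}{\cos a}=\frac{15\sin(b-a)}{\cos a}-\rho I\ge15\Bigl(1-\frac uv\Bigr)-\rho I\ge0
\]
by \eqref{I}. So $H(a,b)\le H(b_X,b)\le0$, and \eqref{EM} applies.

\section{Rate Inequality: Outer Range}

\noindent\textbf{Lemma 9.} \textit{Lemma 3 holds for $.43\le z\le1$.}

\head{Proof of Lemma 9.} Take $p=1$. Now $\Lambda_z=0$ and $v=.177$. Moreover $g_u\le f'$ wherever it is used. For $b\ge0$ and $.43/6\le u\le.177$, this follows from the two endpoints, because $f'$ is concave there. For $a\ge0$ put
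\[
E^*(s)=\Psi(a,0)+\int_0^{\min\{a,\varphi_1\}}f'\sin(a-\varphi)\,d\varphi .
\]
Then $E^{*\prime}(0)=1$, $E^{*\prime\prime}=zq'(z\cos a)/\cos a$, and
\[
E^*(0)=E(0)=A(z)+q(z)-z,\qquad E^*(1)=(1+1/z)A(z)+1-z .
\]
Since $A'=\arcosh(cz)/z^2$, both values decrease with $z$. At $z=.43$ they are below $59.51$ and $58.76$. By Lemma 2(b), $E^{*\prime\prime}\le-6.45$ on $[0,.55]$. Also $E^*$ is concave up to a point beyond $.7$, and convex afterwards. Thus
\begin{equation}\label{outer}
E^*\le59.59\ \text{ on }[0,1],\qquad E^*\le58.76\ \text{ on }[.7,1].
\end{equation}

Let $b\le0$. Then $E'\ge\Pi\ge1+6.45\min\{|x|,.55\}$. If $b\le a$, \eqref{db} lets us increase $b$ to $\min\{a,0\}$, where $\Psi$ is at most $E(0)$ or $E^*(s)$. If $-\varphi_0\le a<b$, then $\Psi\le E\le E(0)$. If $a<-\varphi_0$, \eqref{db} lets us decrease $b$ until $u\le\max\{.303,z/3\}$. Then $|x|\ge.7$ and $\Lambda\ge44$. So $E\le E(0)-2$ and $Y(\Lambda)\le1$, and \eqref{tail} applies.

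Let $b>0$. Integrating \eqref{db} from $0$ bounds $\Psi$ by $E^*(s)$ if $a\ge0$, or by $\Psi(a,0)$ if $a<0$, plus the error
\[
\int_0^b(\bar w-ug_u)\,d\varphi\le\frac1{.911z}\int_{.43/6}^{.177}(\bar w-ug_u)\,du\le\frac{.26}z .
\]
This error vanishes unless $b>1.146$. For $s\ge.7$ it is covered by \eqref{outer}. For $s\le.7$ and $b>1.146$ it is covered by a negative term that we discarded from \eqref{db}, namely
\[
-\int_{.776}^{1.146}\frac\nu u\sin(\varphi-a)\,d\varphi\le-\frac{.87}z .
\]
This completes the proofs of Lemma 3 and Theorem 4.

\end{document}
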